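\documentclass[twoside,leqno,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,url}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}

\begin{document}

\title{\bf \Large On Time-optimal Forward Trajectories for a Car-like Robot with Many Short Trailers: A Train Remembers Twice Its Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-optimal trajectories are known in closed form for a car, and the extremals have been integrated for a car with one trailer. We treat the opposite regime. A unit-speed car with unit minimum turning radius tows $n$ equal on-axle trailers of fixed total length $\Lambda$, the hitch angles start within their steady values on the tightest circle, and $n\to\infty$. In this limit the trailers follow the track of the car, which suggests that only the last $\Lambda$ units of track affect the final configuration. We prove that, for exact arrival, the correct length is $2\Lambda$. Two forward motions of duration at least $2\Lambda$ that end in the same configuration must asymptotically share their last $2\Lambda$ units of track. Conversely, any longer common stretch whose curvature stays strictly below the bound is enough, after an exponentially small correction. For goals produced by driving along such a stretch, we obtain the limit of the minimum time in terms of Dubins distances in two cases. The first is forward motion from a pose off the last $2\Lambda$ units of the stretch, for all but countably many $\Lambda$. The second is a forward leg followed by a backward leg, for every $\Lambda$, when the start is produced by another such stretch having no pose in common with the first. The proofs rest on a frequency inequality for the lateral offsets of successive axles. Motions with arbitrarily many reversals are not covered.
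\end{abstract}

\section{Introduction}
A formula for the fastest motion of a vehicle in free space is valuable to a planner because it replaces a search of the configuration space. Every trailer adds a dimension to that space, so a formula is most needed for long trains. Chitsaz \cite{Chi13} integrated the extremals of a car-like robot with one trailer and isolated a maneuver, the \emph{merging curve}, whose role is to align the trailer with the car. We know of no formula for the minimum time of a longer train, exact or asymptotic. In this paper we find how much track is needed for merging when there are many trailers, and we deduce the limit of the minimum time.

Let the car have unit speed and unit minimum turning radius, and let it tow $n$ trailers, each of length $\Lambda/n$. Suppose that the car starts at the pose $P$, and that the goal is a configuration produced by driving along a path $\gamma$ that ends at time $0$. A straight train is the basic example. Write $\hat\gamma(t)$ for the pose on $\gamma$ at time $t$, and $d$ for the Dubins distance. For large $n$, the trailers stay within $O(1/n)$ of the track of the car. It is therefore natural to drive to the place where the last trailer must stop and to follow $\gamma$ from there. This takes time $\Lambda+d(P,\hat\gamma(-\Lambda))$ and leaves each axle within $O(1/n)$ of its goal.

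That small error cannot in general be removed at small cost. We prove that the minimum time $T_n^+$ for exact arrival by forward motion satisfies
\begin{equation}\label{equ:main}
\lim_{n\to\infty}T_n^+=2\Lambda+d\bigl(P,\hat\gamma(-2\Lambda)\bigr).
\end{equation}
Here $\gamma$ is longer than $2\Lambda$ and its curvature stays strictly below the bound, the hitch angles start within their steady values on the tightest circle, and $P$ is not on the last $2\Lambda$ units of $\gamma$. The right side is a monotone function of $\Lambda$. At its jumps, of which there are at most countably many, we only bound the limit points of $T_n^+$ between its value and its right limit (Theorem \ref{thm:forward}). We also find the limiting time of a maneuver that pulls forward and then backs in, between configurations produced by two such paths with no common pose. That formula has no exceptional $\Lambda$ (Theorem \ref{thm:dock}).

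Both formulas follow from one fact about runs with such hitch angles. In the limit, the exact configuration of the train determines the last $2\Lambda$ units of the track of the car (Theorem \ref{thm:memory}). The influence of everything earlier can be erased by an exponentially small correction, as long as the steering is not saturated (Theorem \ref{thm:merging}). The train thus behaves as if a second train of the same length were attached behind it. A trace of this doubling is visible for one trailer: along the merging curve of \cite{Chi13}, the point that moves on a straight line lies \emph{two} trailer lengths behind the car.

The results are asymptotic in $n$ and concern exact arrival. Unlike the robot of \cite{Chi13}, our car cannot rotate in place, and it changes gear at most once, from forward to reverse.

\subsection{Related Work.}
Dubins \cite{Dub57} found the shortest paths of a car that only moves forward. Reeds and Shepp \cite{ReeShe90} allowed reversals, and Sussmann and Tang \cite{SusTan91} placed both results within geometric optimal control. The time-optimal problem with one trailer was taken up by Chyba and Sekhavat \cite{ChySek99} and then by Chitsaz \cite{Chi13}, who identified its singular arcs with planar elastica. Ardentov \cite{Ard16} approached a related one-trailer problem through nilpotent approximation. Ardentov \emph{et al.} \cite{ArdBor21} studied shortest paths for one trailer without a curvature bound. They showed that reflecting the car in the axle of the trailer preserves length and exchanges straight lines with the Euler soliton, which explains the doubling for one trailer.

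With $n$ trailers, the emphasis has been on feasibility. Laumond \cite{Lau93} proved controllability. Exact steering methods were obtained from flatness by Rouchon \emph{et al.} \cite{RouFli93} and from the Goursat normal form by Tilbury \emph{et al.} \cite{TilMurSas95}. Graf \emph{et al.} \cite{GraLapMul26} recently made the flatness computation practical for twenty trailers. These methods do not minimize time. Bounds on the deviation of trailers from the track of the car have been used for obstacle avoidance, for example in \cite{SahSecBus94}, and Abanov and Khesin \cite{AbaKhe25} describe the snake-like limit of infinitely many trailers. Our Lemma \ref{lem:track} is an elementary estimate of this kind.

The constant $2$ has linear precedents. Polynomials of degree $n$ multiplied by $e^{-r}$ are concentrated on $[0,2n]$, as in the theory of Mhaskar and Saff \cite{MhaSaf85}, and these functions are the adjoint solutions of a train linearized about a straight line. That linearization is also an upwind discretization of the transport equation. For transport with vanishing viscosity, a problem posed by Coron and Guerrero \cite{CorGue05}, Koike and Laheurte \cite{KoiLah26} recently proved that the uniform null-controllability time at constant positive speed is twice the transport time. This is the closest analogue of our result, although we do not use it. We have to compare two nonlinear motions along curved tracks, which leads to rough time-dependent coefficients, and we need an obstruction for every such pair rather than for worst-case data. Our tool is a discrete version of the logarithmic convexity method of Agmon and Nirenberg \cite{AgmNir67}, built on the classical ladder operators of the Laguerre functions. The correction is then constructed by duality, as in Lions \cite{Lio88}, and by a fixed point, as in Zuazua \cite{Zua93}.

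\section{Problem Specification}
Fix $\Lambda>0$, let $n\geq2\Lambda^2$, and put $\ell=\Lambda/n$. Write $e(\theta)=(\cos\theta,\sin\theta)$, and let $\perp$ denote rotation by $\pi/2$. A configuration is $q=(p_0,\theta_0,\dots,\theta_n)\in\mathbb{R}^2\times(S^1)^{n+1}$, where $(p_0,\theta_0)$ is the \emph{pose} of the car and $\theta_k$ is the heading of trailer $k$. For $1\le k\le n$, the midpoint of axle $k$ is $p_k=p_{k-1}-\ell e(\theta_k)$, and the $k$th hitch angle is $\beta_k=\theta_{k-1}-\theta_k$. We study
\begin{equation}
\inf\int_0^T dt
\end{equation}
subject to $q(0)=q_i$, $q(T)=q_g$, and
\begin{equation}\label{equ:system}
\dot p_0=v_0\,e(\theta_0),\qquad \dot\theta_0=\omega,\qquad \ell\dot\theta_k=v_{k-1}\sin\beta_k,\qquad v_k=v_{k-1}\cos\beta_k .
\end{equation}
The controls are $v_0=\pm1$ and $\omega\in[-1,1]$. It follows that $\dot p_k=v_k\,e(\theta_k)$. For $n=\ell=1$, these would be the equations of \cite{Chi13}. We denote by $T_n^+$ the infimum over motions with $v_0\equiv1$. We denote by $T_n^{+-}$ the infimum over motions in which $v_0=1$ up to some time and $v_0=-1$ afterwards; either leg may be empty.

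\begin{Definition}
A \emph{path} is a unit-speed plane curve $\gamma$ with Lipschitz derivative whose curvature satisfies $|\kappa|\le1$ almost everywhere. It is \emph{gentle} if $\|\kappa\|_\infty<1$. Its pose at time $t$ is $\hat\gamma(t)=(\gamma(t),\dot\gamma(t))$. The Dubins distance $d(P,P')$ is the length of a shortest path from the pose $P$ to the pose $P'$.
\end{Definition}

A shortest path always exists and consists of at most three unit circular arcs and straight segments \cite{Dub57}, so $d$ is explicit.

\begin{Definition}
Let $\rho_k=\sqrt{1-k\ell^2}$. A configuration is \emph{taut} if $|\beta_k|\le\arcsin(\ell/\rho_{k-1})$ for $1\le k\le n$. A \emph{run} is a solution of (\ref{equ:system}) with $v_0\equiv1$ that starts at a taut configuration. A configuration is \emph{laid along} a path $\gamma$ if it is the final configuration of a run whose car path is $\gamma$.
\end{Definition}

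The bounds on $\beta_k$ are the hitch angles of steady motion on the unit circle. A straight train is taut and is laid along a straight segment of any length. We show next that forward motion preserves tautness, so every configuration that can be reached forward from a straight one is taut.

Throughout, $C$ and $c$ are positive constants that may depend on $\Lambda$ and on the fixed paths and parameters. They do not depend on $n$, on $k$, or on the choice of taut initial hitch angles. The same applies to $O(\cdot)$. Runs and paths are continued straight ahead beyond their final time whenever necessary.

\section{Tracks and Offsets}

\paragraph*{Tracks.} Consider a run that starts at time $t_0$. Put $\kappa_0=\omega$ and $\kappa_k=\ell^{-1}\tan\beta_k$, so that $\dot\theta_k=v_k\kappa_k$ and $\kappa_k$ is the curvature of the track of $p_k$. Then
\[
\dot\beta_k=v_{k-1}\bigl(\kappa_{k-1}-\ell^{-1}\sin\beta_k\bigr).
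\]
Suppose that $v_{k-1}\ge\rho_{k-1}$ and $|\kappa_{k-1}|\le1/\rho_{k-1}$ throughout the run, as is true for $k=1$. At $\beta_k=\pm\arcsin(\ell/\rho_{k-1})$ the right side does not point outward, so $\beta_k$ stays between these values. Hence $\cos\beta_k\ge\rho_k/\rho_{k-1}$, which gives $v_k\ge\rho_k$ and $|\kappa_k|\le1/\rho_k$. By induction these bounds hold for all $k$. Note that $\rho_k\ge\max(1-\Lambda\ell,1/\sqrt2)$.

For $t\ge t_0+\ell$ we now have
\[
p_k(t)=p_k(t-\ell)+\ell e(\theta_k(t-\ell))+O(\ell^2)=p_{k-1}(t-\ell)+O(\ell^2).
\]
Iterating gives $p_k(t)=p_0(t-k\ell)+O(\ell)$ for $t\ge t_0+k\ell$. Over $[t,t+\sqrt\ell]$, the increments of these two curves are $\sqrt\ell\,e(\theta_k(t))+O(\ell)$ and $\sqrt\ell\,e(\theta_0(t-k\ell))+O(\ell)$. Comparing them completes the proof of the following lemma.

\begin{lemma}\label{lem:track}
A run that starts at time $t_0$ remains taut. Along it, $|\beta_k|\le\sqrt2\,\ell$, $|\kappa_k|\le\sqrt2$, and $\max(1-\Lambda\ell,1/\sqrt2)\le v_k\le1$. For $t\ge t_0+k\ell$,
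\[
|p_k(t)-p_0(t-k\ell)|\le C\ell,\qquad |e(\theta_k(t))-e(\theta_0(t-k\ell))|\le C\sqrt\ell .
\]
\end{lemma}

In particular, the restriction of a run to a subinterval is a run.

\paragraph*{Offsets.} Let $\tilde q$ be a reference run that starts at time $-S$. Let $q$ be a second run, which we allow to be reparametrized so that its car has speed $v_0=1+O(\ell)$. Fix $0<\eta\le1/10$ and let $t\ge-S+\eta$.

The arc $\Gamma_k(t)=\tilde p_k([t-\eta,t+\eta])$ has curvature at most $\sqrt2$, and on it $|\tilde p_k(\tau)-\tilde p_k(t)|\ge\frac23|\tau-t|$. Take a point within $\eta/4$ of $\tilde p_k(t)$. Its squared distance to a moving point of the arc is strictly convex in arclength, and the minimum is interior. On this disc, therefore, the signed distance to $\Gamma_k(t)$ is well defined. Its gradient is the left unit normal at the nearest point and is Lipschitz with an absolute constant.

\begin{Definition}
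Axle $k$, where $0\le k\le n$, is \emph{close} at time $t$ if
\[
|p_k(t)-\tilde p_k(t)|+|e(\theta_k(t))-e(\tilde\theta_k(t))|<\eta/10 .
\]
Its \emph{offset} $w_k(t)$ is then the signed distance from $p_k(t)$ to $\Gamma_k(t)$.
\end{Definition}

Suppose that axles $k-1$ and $k$ are close at time $t$. Let $\tilde p_k(\tau)$ be the point of $\Gamma_k(t)$ nearest to $p_k(t)$, and put $E=e(\tilde\theta_k(\tau))$ and $\psi=\theta_k(t)-\tilde\theta_k(\tau)$. Then $|\tau-t|\le3\eta/10$, $|\psi|\le\eta$, and
\begin{equation}\label{equ:wdot}
\dot w_k=v_k\sin\psi .
\end{equation}
The points $x_0=\tilde p_{k-1}(\tau)\in\Gamma_{k-1}(t)$ and $x_1=p_{k-1}(t)$ satisfy
\[
x_1-x_0=\ell(\cos\psi-1)E+(w_k+\ell\sin\psi)E^\perp .
\]
The unit normal $E_1^\perp$ of $\Gamma_{k-1}(t)$ at $x_0$ is $E^\perp+O(\ell)$, by Lemma \ref{lem:track}. For $0\le s\le1$, the point $x_0+s(x_1-x_0)$ is thus within $O(\ell)$ of $x_0+sw_kE_1^\perp$. For large $n$, both points lie within $\eta/4$ of $\tilde p_{k-1}(t)$. At the second one, the gradient of the signed distance to $\Gamma_{k-1}(t)$ is $E_1^\perp$. Hence the average of this gradient over the segment $[x_0,x_1]$ is $m_1E+m_2E^\perp$, with $m_1=O(\ell)$ and $m_2=1+O(\ell)$. Integrating along the segment and using $1-\cos\psi=\sin\psi\tan(\psi/2)$, we obtain the exact identity
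\begin{equation}\label{equ:wid}
w_{k-1}=m_2w_k+\bigl(m_2-m_1\tan(\psi/2)\bigr)\,\ell\sin\psi .
\end{equation}
We eliminate $\sin\psi$ between (\ref{equ:wdot}) and (\ref{equ:wid}), putting $a_k=v_k/(m_2-m_1\tan(\psi/2))$ and $b_k=m_2a_k$.

Finally, suppose that $w_k(t)=0$ and $p_{k-1}(t)=\tilde p_{k-1}(t)$. Then (\ref{equ:wid}) gives $\psi=0$, so $x_0=x_1$. This forces $\tau=t$, and hence $p_k(t)=\tilde p_k(t)$. We have proved the following.

\begin{lemma}\label{lem:offset}
Let $n$ be large and $1\le k\le n$. While axles $k-1$ and $k$ are close,
\begin{equation}\label{equ:cascade}
\ell\dot w_k+b_kw_k=a_kw_{k-1},\qquad |a_k-1|+|b_k-1|\le C\ell ,
\end{equation}
and $|\dot w_k|\le2$, $|w_k-w_{k-1}|\le C\ell$. For a fixed reference run, $a_k$ and $b_k$ are continuous functions of $t$, $q(t)$ and $v_0(t)$. If moreover $w_k(t)=0$ and $p_{k-1}(t)=\tilde p_{k-1}(t)$, then $p_k(t)=\tilde p_k(t)$.
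\end{lemma}

Equation (\ref{equ:cascade}) has no remainder term, since all of the nonlinearity is contained in the coefficients. This matters because some of the offsets below are exponentially small in $n$.

\section{Linear Cascades}
We now study chains of equations of the form (\ref{equ:cascade}) on their own. The variable is $r=-t/\ell\in[0,\infty)$, the remaining time in units of one trailer length, and a prime denotes $d/dr$. Fix $A\ge1$ and let $N$, the length of the chain, be large in terms of $A$. A pair $(a,b)$ of measurable functions is \emph{admissible} if
\begin{equation}\label{equ:adm}
|a-1|\le A/N,\qquad |b-1|\le A/N,\qquad b(r)=1\ \mbox{ for } r\ge AN .
\end{equation}
Constants in this section depend only on $A$ and on the parameter $\delta$ introduced below.

\paragraph*{One link.} For an integer $j$, let $\langle f,z\rangle_j=\int_0^\infty fz\,r^j\,dr$, with norm $\|\cdot\|_j$. Let $\mathcal F_j$ consist of the Lipschitz functions $f$ on $[0,\infty)$ such that $f$ and $f'$ decay exponentially. If $j<0$, we also require $f(0)=0$ and $f'=O(r^{-j-1})$ as $r\to0$. Fix a sign $\sigma=\pm1$ and put $Df=f+\sigma f'$. For nonzero $f\in\mathcal F_j$, define the \emph{frequency} $\nu_j$ and its shift $\mu_j$ by
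\[
\nu_j(f)=\frac{\|Df\|_{j+1}^2}{\|f\|_j^2},\qquad \mu_j(f)=\nu_j(f)+AN .
\]
We also put $\varepsilon=8A^2/N^2$.

Let $f\in\mathcal F_j$ and $z\in\mathcal F_{j+1}$ be nonzero and satisfy $\sigma f'+bf=az$, with $(a,b)$ admissible. Then
\[
Df-z=\Bigl(1-\frac1a\Bigr)Df+\frac{1-b}{a}\,f .
\]
Both coefficients are at most $2A/N$ in absolute value, and the second vanishes for $r\ge AN$. Therefore
\begin{equation}\label{equ:error}
\|Df-z\|_{j+1}^2\le\varepsilon\bigl(\|Df\|_{j+1}^2+AN\|f\|_j^2\bigr)=\varepsilon\,\mu_j(f)\,\|f\|_j^2 .
\end{equation}
Next, put $D^*z=r(z-\sigma z')-\sigma(j+1)z$. Expanding both sides verifies the identities
\begin{align*}
r^{j+1}z\,Df-r^jf\,D^*z&=\sigma\,(r^{j+1}fz)',\\
r^j(D^*z)^2-r^{j+2}(Dz)^2&=\bigl((j+1-2\sigma r)\,r^{j+1}z^2\bigr)'+2\sigma r^{j+1}z^2 .
\end{align*}
By the definition of $\mathcal F_j$ and $\mathcal F_{j+1}$, all terms are integrable, and the two differentiated expressions vanish at $0$ and at $\infty$. (For $j=-1$, this uses the vanishing of the factor $j+1$.) Hence
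\[
\langle Df,z\rangle_{j+1}=\langle f,D^*z\rangle_j,\qquad \|D^*z\|_j^2=\|Dz\|_{j+2}^2+2\sigma\|z\|_{j+1}^2 .
\]
It follows that
\[
\nu_{j+1}(z)+2\sigma=\frac{\|D^*z\|_j^2}{\|z\|_{j+1}^2}
\ge\frac{\langle Df,z\rangle_{j+1}^2}{\|f\|_j^2\,\|z\|_{j+1}^2}
\ge\frac{\|Df\|_{j+1}^2-\|Df-z\|_{j+1}^2}{\|f\|_j^2}.
\]
The first inequality is Cauchy--Schwarz. The second holds because the distance from $Df$ to the line spanned by $z$ is at most $\|Df-z\|_{j+1}$. Together with (\ref{equ:error}), this gives the inequality on which the rest of the paper is based.

\begin{lemma}\label{lem:freq}
If $f\in\mathcal F_j$ and $z\in\mathcal F_{j+1}$ are nonzero and $\sigma f'+bf=az$ with $(a,b)$ admissible, then
\begin{align}
\mu_{j+1}(z)+2\sigma&\ge(1-\varepsilon)\,\mu_j(f),\label{equ:freq}\\
\|z\|_{j+1}&\le\Bigl(\sqrt{\nu_j(f)}+\sqrt{\varepsilon\mu_j(f)}\Bigr)\|f\|_j .\label{equ:growth}
\end{align}
\end{lemma}

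\paragraph*{Chains that end at zero.} Let $y_0,\dots,y_N\in\mathcal F_0$ satisfy
\begin{equation}\label{equ:primal}
-y_k'+b_ky_k=a_ky_{k-1},\qquad y_k(0)=0\qquad(1\le k\le N),
\end{equation}
with admissible coefficients. By induction on $k$, $y_k=O(r^k)$ and $y_k'=O(r^{k-1})$ as $r\to0$, so $y_k\in\mathcal F_{-k}$. If $y_0\ne0$, then no $y_k$ is identically zero. We apply (\ref{equ:freq}) with $\sigma=-1$, $j=-k$, $f=y_k$ and $z=y_{k-1}$:
\[
\mu_{1-k}(y_{k-1})\ge(1-\varepsilon)\,\mu_{-k}(y_k)+2 .
\]
Since $\mu_{-N}(y_N)\ge AN$, we get $\mu_0(y_0)\ge(1-\varepsilon)^N(AN+2N)\ge AN+2N-C$. In other words, each link adds $2$ to the frequency, up to a bounded total error.

\begin{lemma}\label{lem:moment}
If $y_0,\dots,y_N\in\mathcal F_0$ satisfy (\ref{equ:primal}) with admissible coefficients, then
\[
\int_0^\infty r\,(y_0-y_0')^2\,dr\ge(2N-C)\int_0^\infty y_0^2\,dr .
\]
\end{lemma}

\paragraph*{Steering a chain to zero.} Fix $0<\delta\le1$ and let $L\ge(2+\delta)N$. For $1\le k\le N$, let $F_k$ be a bounded measurable function with compact support in $[L-k,\infty)$. For an input $u\in L^2(0,L)$, extended by zero, consider the solution of
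\begin{equation}\label{equ:forced}
-y_k'+b_ky_k=a_ky_{k-1}+F_k\quad(1\le k\le N),\qquad y_0=u,
\end{equation}
that vanishes for large $r$. The coefficients are again admissible. The adjoint equations are
\begin{equation}\label{equ:adjoint}
g_k'+b_kg_k=a_{k+1}g_{k+1}\quad(1\le k<N),\qquad g_N'+b_Ng_N=0 .
\end{equation}
Integrating the derivative of $\sum_kg_ky_k$ gives
\begin{equation}\label{equ:duality}
\sum_{k=1}^Ng_k(0)\,y_k(0)=\int_0^La_1g_1u\,dr+\sum_{k=1}^N\int_{L-k}^\infty g_kF_k\,dr .
\end{equation}

Take a nonzero solution $g$ of (\ref{equ:adjoint}), and let $m$ be the largest index with $g_m\ne0$. We lengthen the chain by $K=\lfloor\delta N/2\rfloor$ fictitious links, defined by
\[
g_k'+g_k=g_{k+1},\qquad g_k(0)=0\qquad(1-K\le k\le0).
\]
Each new link is a convolution with $e^{-r}$, so $\|g_{1-K}\|_0\le\|g_1\|_0$. Put $j(k)=k+K-1\geq0$. For $1-K\le k\le m$, the function $g_k$ is nonzero and belongs to $\mathcal F_{j(k)}$. Take $\sigma=1$, and abbreviate $\nu^{(k)}=\nu_{j(k)}(g_k)$ and $\mu^{(k)}=\nu^{(k)}+AN$.

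Since $Dg_m=(1-b_m)g_m$, we have $\nu^{(m)}\le A^3/N\le1$. For $k<m$, (\ref{equ:freq}) gives $\mu^{(k)}\le(\mu^{(k+1)}+2)/(1-\varepsilon)$. There are fewer than $2N$ links, and $(1-\varepsilon)^{-2N}=1+O(1/N)$. Hence
\[
\nu^{(k)}\le2(N-k)+C\qquad(1-K\le k\le m).
\]
In particular $\sqrt\varepsilon\,\mu^{(k)}\le C$, and (\ref{equ:growth}) yields $\|g_{k+1}\|_{j(k+1)}^2\le(2(N-k)+C)\,\|g_k\|_{j(k)}^2$ for $k<m$. We multiply these inequalities and bound the geometric mean of the factors by their arithmetic mean. For $1\le k\le N$,
\[
\|g_k\|_{j(k)}^2\le\|g_1\|_0^2\prod_{i=1-K}^{k-1}\bigl(2(N-i)+C\bigr)\le(2N+K+C-k)^{j(k)}\,\|g_1\|_0^2 ,
\]
the case $k>m$ being trivial. Since $j(k)\ge K$, for large $N$ we obtain
\[
\int_{L-k}^\infty g_k^2\,dr\le\Bigl(\frac{2N+K+C-k}{L-k}\Bigr)^{j(k)}\|g_1\|_0^2\le\Bigl(\frac{2+3\delta/4}{2+\delta}\Bigr)^{K}\|g_1\|_0^2 .
\]
The case $k=1$ shows that $0<\|g_1\|_0^2\le2\int_0^Lg_1^2\,dr$. Summing over $k$ gives
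\begin{equation}\label{equ:obs}
\sum_{k=1}^N\int_{L-k}^\infty g_k^2\,dr\le e^{-2cN}\int_0^L(a_1g_1)^2\,dr .
\end{equation}

Thus $g\mapsto a_1g_1$ maps the solutions of (\ref{equ:adjoint}) bijectively onto an $N$-dimensional subspace $V\subset L^2(0,L)$. There is a unique $u_*\in V$ for which the right side of (\ref{equ:duality}) vanishes for every $g$, and (\ref{equ:obs}) bounds its norm. Since $g(0)$ is arbitrary, this input gives $y_k(0)=0$ for $1\le k\le N$. To compute $u_*$, one lets $g(0)$ range over the standard basis and inverts the Gram matrix of the resulting functions $a_1g_1$. These functions, and the integrals of $g_kF_k$, depend continuously on the data. This proves the next lemma.

\begin{lemma}\label{lem:control}
Let $N$ be large, $L\ge(2+\delta)N$, the coefficients admissible, and each $F_k$ bounded with compact support in $[L-k,\infty)$. With the input $u_*\in L^2(0,L)$, the solution of (\ref{equ:forced}) satisfies $y_k(0)=0$ for $1\le k\le N$, and
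\[
\|u_*\|_0^2\le e^{-2cN}\sum_{k=1}^N\|F_k\|_0^2 .
\]
For fixed $N$ and $L$, if the coefficients and sources converge boundedly almost everywhere, with the sources supported in a fixed compact interval, then $u_*$ converges in $L^2(0,L)$.
\end{lemma}

\section{Merging}
We say that two runs \emph{merge} if they end in the same configuration. We show that, in the limit, merging requires a common track of length $2\Lambda$ and that any longer gentle track is enough.

\paragraph*{Necessity.} Let $n\to\infty$ along a sequence. For each $n$, let $q$ and $\tilde q$ be runs on $[-S,0]$ with $q(0)=\tilde q(0)$, and suppose that their car paths converge uniformly to paths $\gamma$ and $\tilde\gamma$. Because of the curvature bound, the convergence is in $C^1$. By Lemma \ref{lem:track},
\begin{equation}\label{equ:conv}
(p_k,e(\theta_k))(t+k\ell)\to\hat\gamma(t)\quad\mbox{uniformly for }0\le k\le n,\ -S\le t\le1,
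\end{equation}
and likewise for $\tilde q$. Since $p_k(0)=\tilde p_k(0)$ for all $k$, the paths $\gamma$ and $\tilde\gamma$ agree on $[-\min(S,\Lambda),0]$.

Let $[-R_0,0]$ be the largest interval in $[-S,0]$ ending at $0$ on which they agree. Suppose, for a contradiction, that $R_0<\min(S,2\Lambda)$. Then $R_0\ge\Lambda$. Put $\eta=\min(1/10,(S-R_0)/2)$. Choose $R_1$ with $R_0<R_1<\min(R_0+\eta,2\Lambda)$, so near $R_0$ that
\[
|\gamma-\tilde\gamma|+|\dot\gamma-\dot{\tilde\gamma}|\le\eta/20\quad\mbox{on }[-R_1,0].
\]
For large $n$, axle $k$ is then close on $[-R_1+k\ell,0]$. Let $w(t)$ be the signed distance from $\gamma(t)$ to $\tilde\gamma([t-\eta,t+\eta])$. If $w$ vanished on $[-R_1,0]$, then $\gamma$ would move along $\tilde\gamma$ at unit speed and in the same direction, and the two would agree on that interval. So there is $R\in(R_0,R_1)$ with $h=w(-R)\ne0$.

Put $t_k=-R+k\ell$, which is negative because $R>\Lambda$. By (\ref{equ:conv}), $w_k(t_k)\to h$ uniformly in $k$. We discard the history of axle $k$ before time $t_k$ and replace it by an artificial one. With $\lambda=1/(2\Lambda-R)$, let
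\[
y_k(t)=\begin{cases}w_k(t),&t_k\le t\le0,\\ w_k(t_k)\,e^{\lambda(t-t_k)},&t<t_k,\end{cases}\qquad 0\le k\le n .
\]
For $k\ge1$ and $t\ge t_k$, these functions satisfy the differential equation in (\ref{equ:cascade}). For $t<t_k$, they satisfy it with
\[
b_k=1,\qquad a_k=(1+\lambda\ell)\,y_k/y_{k-1}.
\]
On $[t_{k-1},t_k]$, Lemma \ref{lem:offset} shows that both $y_k$ and $y_{k-1}$ are within $C\ell$ of $w_k(t_k)$, which is bounded away from zero. For $t\le t_{k-1}$, their ratio is constant. Hence $a_k=1+O(\ell)$ for $t<t_k$ as well.

In the variable $r=-t/\ell$, the coefficients are therefore admissible with $N=n$ and with $A$ independent of $n$. Also $y_k(0)=0$, because the runs merge. Lemma \ref{lem:moment}, written in the variable $t$, becomes
\[
\int_{-\infty}^0|t|\,(y_0+\ell\dot y_0)^2\,dt\ge(2\Lambda-C\ell)\int_{-\infty}^0y_0^2\,dt .
\]
Since $|y_0|+|\dot y_0|\le Ce^{\lambda t}$, we can pass to the limit:
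\[
0\le\int_{-R}^0(|t|-2\Lambda)\,w^2\,dt+h^2\int_0^\infty(R+s-2\Lambda)\,e^{-2\lambda s}\,ds .
\]
The first term is nonpositive because $R<2\Lambda$, and the second equals $-h^2/(4\lambda^2)$. This contradiction proves our first theorem.

\begin{theorem}\label{thm:memory}
Let $S>0$ and let $n\to\infty$ along a sequence. For each $n$, take two runs on $[-S,0]$ that end in the same configuration. If their car paths converge uniformly to $\gamma$ and $\tilde\gamma$, then $\gamma=\tilde\gamma$ on $[-\min(S,2\Lambda),0]$.
\end{theorem}

\paragraph*{Sufficiency.} Let $S>2\Lambda$, and let $\gamma$ be a gentle path on $[-S,0]$ with curvature $\kappa$. Let $\tilde q$ be a run with car path $\gamma$, and let $q_*$ be any taut configuration with car pose $\hat\gamma(-S)$. We construct a run from $q_*$ to $\tilde q(0)$. Choose $2\Lambda<R<R'<R''<S$, and put $\eta=\min(1/10,S-R'')$ and $L=R/\ell$. We identify functions of $t$ with functions of $r=-t/\ell$. Let $B$ be the closed ball of radius $\ell^3$ about zero in $L^2((0,L),dr)$.

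For $u\in B$, define $w_{-2}$, $w_{-1}$ and $w_0$ to be zero for $t\le-R$ and, on $[-R,0]$, to solve
\begin{equation}\label{equ:filter}
\ell\dot w_{-2}=u-w_{-2},\qquad \ell\dot w_{-1}=w_{-2}-w_{-1},\qquad \ell\dot w_0=(1-\kappa w_0)(w_{-1}-w_0).
\end{equation}
By Cauchy--Schwarz, $|w_{-2}|\le\|u\|_0\le\ell^3$. By comparison, $|w_{-1}|$ and $|w_0|$ obey the same bound. Let the car move along $p_0=\gamma+w_0\dot\gamma^\perp$. With $\xi=(w_{-1}-w_0)/\ell$, we have
\[
\dot p_0=(1-\kappa w_0)(\dot\gamma+\xi\dot\gamma^\perp),\qquad |\xi|\le2\ell^{-1}\|u\|_0,\qquad |\dot\xi|\le6\ell^{-2}\|u\|_0 .
\]
The speed of the car is $v_0=1+O(\ell^3)$. Its heading is that of $\gamma$ plus $\arctan\xi$, so its curvature is $\kappa+O(\ell)$. Since $\gamma$ is gentle, this curvature is at most $1$ in absolute value for large $n$. Towing the trailers from $q_*$ therefore gives a run $q$, up to a change of time of size $O(\ell^3)$. By Lemma \ref{lem:track}, axle $k$ is close on $[-R''+k\ell,0]$, so its offset $w_k$ is defined there. For $k=0$, this offset is the function $w_0$ of (\ref{equ:filter}).

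Let $\chi$ be a smooth function that equals $0$ on $(-\infty,-R']$ and $1$ on $[-R,\infty)$. Put
\[
y_{-3}=u,\qquad y_{-2}=w_{-2},\qquad y_{-1}=w_{-1},\qquad y_k(t)=\chi(t-k\ell)\,w_k(t)\quad(0\le k\le n),
\]
each extended by zero to all earlier times. Note that $y_0=w_0$. These functions satisfy
\[
\ell\dot y_k+b_ky_k=a_ky_{k-1}+F_k\qquad(-2\le k\le n).
\]
For $k\le0$, the coefficients are read from (\ref{equ:filter}), and $F_k=0$. For $k\ge1$ and $t<-R''+k\ell$, both $y_k$ and $y_{k-1}$ vanish once $\ell<R''-R'$, and we take $a_k=b_k=1$ and $F_k=0$. For $k\ge1$ and later times, the coefficients come from Lemma \ref{lem:offset}, and
\[
F_k=\ell\,\dot\chi(t-k\ell)\,w_k+a_k\bigl(\chi(t-k\ell)-\chi(t-k\ell+\ell)\bigr)w_{k-1}.
\]
Thus $|F_k|\le C\ell$, and $F_k$ is supported in $L-k\le r\le S/\ell$. In particular, $\sum_k\|F_k\|_0^2\le Cn\ell\le C$.

After the indices are raised by $3$, this is a system (\ref{equ:forced}) with $N=n+3$. Its coefficients are admissible with $A$ independent of $n$ and $u$. Since $R>2\Lambda$, we have $L\ge(2+\delta)N$ for some fixed $\delta>0$ and all large $n$. Let $\Phi(u)$ be the input $u_*$ that Lemma \ref{lem:control} assigns to these coefficients and sources. Then $\|\Phi(u)\|_0\le Ce^{-cn}$, so $\Phi$ maps $B$ into $B$ for large $n$.

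Fix such an $n$, and let a sequence in $B$ converge weakly. The corresponding solutions of (\ref{equ:filter}) converge uniformly, and hence so do $v_0$, the trajectories $q$, and the offsets. By Lemma \ref{lem:offset}, the coefficients and sources converge boundedly almost everywhere. By Lemma \ref{lem:control}, the images under $\Phi$ converge in norm. Thus $\Phi$ is continuous and $\Phi(B)$ is relatively compact, and Schauder's theorem gives $u\in B$ with $\Phi(u)=u$.

For this $u$, we have $y_k(0)=0$ for $-2\le k\le n$. Since $n\ell=\Lambda<R$, this says that $w_k(0)=0$ for all these $k$. The equalities $w_0(0)=w_{-1}(0)=0$ show that the two cars end in the same pose. The last assertion of Lemma \ref{lem:offset} then gives $p_k(0)=\tilde p_k(0)$ for $k=1,\dots,n$ in turn. Hence $q(0)=\tilde q(0)$. Finally, $\|u\|_0\le Ce^{-cn}$, so $w_0$, $\xi$ and $v_0-1$ are exponentially small. This proves the converse of Theorem \ref{thm:memory}.

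\begin{theorem}\label{thm:merging}
Let $\gamma$ be a gentle path on $[-S,0]$, with $S>2\Lambda$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Every taut configuration with car pose $\hat\gamma(-S)$ can be joined exactly to every configuration laid along $\gamma$ by a run whose duration is within $e^{-cn}$ of $S$ and whose car stays within $e^{-cn}$ of $\gamma$.
\end{theorem}

For example, a car can straighten any taut train of many trailers exactly while driving an almost straight line slightly longer than $2\Lambda$.

\section{Optimal Trajectories}
In this section, $\gamma_g$ is a gentle path on $[-S_0,0]$ with $S_0>2\Lambda$. For each $n$, the goal $q_g$ is a configuration laid along $\gamma_g$.

\paragraph*{Forward motion.} For each $n$, let $q_i$ be taut, with a car pose $P$ that does not depend on $n$ and does not belong to $\hat\gamma_g((-2\Lambda,0])$. Put
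\[
\mathcal T(R)=R+d\bigl(P,\hat\gamma_g(-R)\bigr),\qquad0\le R\le S_0 .
\]
This function is nondecreasing, because $d(\hat\gamma_g(-R'),\hat\gamma_g(-R))\le R'-R$ for $R<R'$.

For $2\Lambda<S\le S_0$, drive along a shortest path from $P$ to $\hat\gamma_g(-S)$. The train arrives taut, and $q_g$ is laid along the restriction of $\gamma_g$ to $[-S,0]$. Theorem \ref{thm:merging} gives $T_n^+\le\mathcal T(S)+e^{-cn}$ for large $n$.

Conversely, take runs from $q_i$ to $q_g$ whose durations converge to $T<\infty$ along a sequence of $n$, and shift them to end at time $0$. Along a subsequence, their car paths converge in $C^1$ to a path $\zeta$ on $[-T,0]$, with $\hat\zeta(-T)=P$ and $\hat\zeta(0)=\hat\gamma_g(0)$. We apply Theorem \ref{thm:memory} to these runs and to the runs that lay $q_g$, on $[-S,0]$ for every positive $S<\min(T,S_0)$. It shows that $\hat\zeta=\hat\gamma_g$ on $[-\min(T,2\Lambda),0]$. The assumption on $P$ rules out $T<2\Lambda$. Hence $\zeta$ passes through $\hat\gamma_g(-2\Lambda)$ at time $-2\Lambda$, and $T\ge\mathcal T(2\Lambda)$. Equality holds only if the earlier part of $\zeta$ is a shortest path. We arrive at the precise form of (\ref{equ:main}).

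\begin{theorem}\label{thm:forward}
Let $q_g$ be laid along a gentle path $\gamma_g$ on $[-S_0,0]$, with $S_0>2\Lambda$. Let $q_i$ be taut, with fixed car pose $P\notin\hat\gamma_g((-2\Lambda,0])$. Then
\[
\mathcal T(2\Lambda)\le\liminf_{n\to\infty}T_n^+\le\limsup_{n\to\infty}T_n^+\le\lim_{R\downarrow2\Lambda}\mathcal T(R).
\]
For given $P$ and $\gamma_g$, the outer terms are equal for all but countably many $\Lambda$. When they are equal,
\[
\lim_{n\to\infty}T_n^+=2\Lambda+d\bigl(P,\hat\gamma_g(-2\Lambda)\bigr),
\]
and every limit of car paths of forward motions from $q_i$ to $q_g$ of duration $T_n^++o(1)$ consists of a shortest Dubins path from $P$ to $\hat\gamma_g(-2\Lambda)$ followed by the last $2\Lambda$ units of $\gamma_g$.
\end{theorem}

By Lemma \ref{lem:track}, time $\mathcal T(\Lambda)$ is enough to bring every axle within $O(1/n)$ of its goal. The difference $\mathcal T(2\Lambda)-\mathcal T(\Lambda)$ is thus paid for exactness. It is positive unless some shortest path from $P$ to $\hat\gamma_g(-\Lambda)$ already ends with $\Lambda$ units of $\gamma_g$.

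\paragraph*{Pulling forward and backing in.} Now let $q_i$ also be laid along a gentle path $\gamma_i$ on $[-S_0,0]$, and suppose that $\gamma_i$ and $\gamma_g$ have no pose in common. This covers any two straight trains on different oriented lines. For a pose $P$, define
\[
d_i(P)=\begin{cases}-s,&\mbox{if }P=\hat\gamma_i(-s)\mbox{ with }0\le s\le2\Lambda\mbox{, taking the largest such }s,\\ d(\hat\gamma_i(0),P),&\mbox{otherwise,}\end{cases}
\]
and define $d_g$ in the same way from $\gamma_g$. A backward leg, reversed in time, is a forward leg. A maneuver of the present kind is therefore the same as a run from $q_i$ and a run from $q_g$ that merge.

For an upper bound, fix $P$ and $S>2\Lambda$. If $P$ lies on the last $2\Lambda$ units of neither path, drive both trains to $P$ along shortest paths. Then merge them along a straight segment of length $S$, using Theorem \ref{thm:merging}. If instead $P=\hat\gamma_g(-s)$ with $d_g(P)=-s$, let $\gamma$ consist of the last $s$ units of $\gamma_g$ followed by a straight segment of length $S-s$. The run that lays $q_g$, continued straight, follows $\gamma$ and ends $S-s$ units of time after passing through $q_g$. Drive the other train to $P$ in time $d_i(P)$, and merge it with this run. The case of $P$ on $\gamma_i$ is symmetric. In all cases, for large $n$,
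\[
T_n^{+-}\le2S+d_i(P)+d_g(P)+e^{-cn}.
\]

For a lower bound, take merging runs from $q_i$ and $q_g$ whose durations converge to $T_i$ and $T_g$ along a sequence of $n$. Precede them by the runs that lay $q_i$ and $q_g$, shift both to end at time $0$, and pass to a subsequence on which the car paths converge. By Theorem \ref{thm:memory} on $[-S_0,0]$, the two limit paths agree on $[-2\Lambda,0]$. Let $P$ be their common pose at time $-2\Lambda$. If $T_i\ge2\Lambda$, then $T_i-2\Lambda\ge d(\hat\gamma_i(0),P)\ge d_i(P)$. If $T_i<2\Lambda$, then $P=\hat\gamma_i(T_i-2\Lambda)$, and again $T_i-2\Lambda\ge d_i(P)$. The same holds for $T_g$. Letting $S\downarrow2\Lambda$ in the upper bound, we obtain our last theorem.

\begin{theorem}\label{thm:dock}
Let $q_i$ and $q_g$ be laid along gentle paths on $[-S_0,0]$, with $S_0>2\Lambda$, that have no pose in common. Then
\[
\lim_{n\to\infty}T_n^{+-}=4\Lambda+\inf_P\,\bigl(d_i(P)+d_g(P)\bigr).
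\]
\end{theorem}

The pose $P$ plays the role of a railway switch. A railway train has to clear a switch by its own length before backing onto another track. In the limit, the car has to clear it by twice the length of its train.

\section{Conclusion and Future Work}
For a taut train of many short, equal trailers in forward motion, the exact configuration records the last $2\Lambda$ units of the track of the car. Earlier history can be erased along any longer gentle path. Under the hypotheses of Theorems \ref{thm:forward} and \ref{thm:dock}, this reduces a minimum-time problem in dimension $n+3$, in the limit, to Dubins distances in dimension three. The lower and upper bounds both come from Lemma \ref{lem:freq}, applied with its two signs.

We have not determined the limit when any number of reversals is allowed. For motions that stay taut, Theorem \ref{thm:memory} applies at each change from forward to reverse. It constrains the track only over the shorter of the two adjacent legs, however, so legs shorter than $2\Lambda$ need a new argument. Also open are the rate of convergence, trailers of unequal length or with off-axle hitches, and the regime in which the turning radius is comparable to the length of a single trailer, where forward motion alone can jackknife the train.

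\begin{thebibliography}{99}\small

\bibitem{AbaKhe25} A.~G. Abanov and B.~Khesin. Infinite-dimensional nonholonomic and vakonomic systems. arXiv:2511.00629, 2025.

\bibitem{AgmNir67} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 20:207--229, 1967.

\bibitem{Ard16} A.~A. Ardentov. Controlling of a mobile robot with a trailer and its nilpotent approximation. arXiv:1612.01344, 2016.

\bibitem{ArdBor21} A.~Ardentov, G.~Bor, E.~Le~Donne, R.~Montgomery, and Yu.~Sachkov. Bicycle paths, elasticae and sub-Riemannian geometry. \emph{Nonlinearity}, 34:4661--4683, 2021.

\bibitem{Chi13} H.~Chitsaz. On time-optimal trajectories for a car-like robot with one trailer. arXiv:1301.6662, 2013.

\bibitem{ChySek99} M.~Chyba and S.~Sekhavat. Time optimal paths for a mobile robot with one trailer. In \emph{IEEE/RSJ Int. Conf. on Intelligent Robots and Systems}, 1999.

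\bibitem{CorGue05} J.-M. Coron and S.~Guerrero. Singular optimal control: a linear 1-D parabolic-hyperbolic example. \emph{Asymptot. Anal.}, 44:237--257, 2005.

\bibitem{Dub57} L.~E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. \emph{Amer. J. Math.}, 79:497--516, 1957.

\bibitem{GraLapMul26} B.~Graf, G.~Lapierre, and P.~M\"ullhaupt. Efficient flatness-based computation of trajectories for vehicles with many trailers. arXiv:2608.19915, 2026.

\bibitem{KoiLah26} K.~Koike and V.~Laheurte. Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355, 2026.

\bibitem{Lau93} J.-P. Laumond. Controllability of a multibody mobile robot. \emph{IEEE Trans. Robot. Autom.}, 9:755--763, 1993.

\bibitem{Lio88} J.-L. Lions. Exact controllability, stabilization and perturbations for distributed systems. \emph{SIAM Rev.}, 30:1--68, 1988.

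\bibitem{MhaSaf85} H.~N. Mhaskar and E.~B. Saff. Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.}, 1:71--91, 1985.

\bibitem{ReeShe90} J.~A. Reeds and L.~A. Shepp. Optimal paths for a car that goes both forwards and backwards. \emph{Pacific J. Math.}, 145:367--393, 1990.

\bibitem{RouFli93} P.~Rouchon, M.~Fliess, J.~L\'evine, and P.~Martin. Flatness and motion planning: the car with $n$ trailers. In \emph{European Control Conference}, pages 1518--1522, 1993.

\bibitem{SahSecBus94} A.~Sahai, M.~Secor, and L.~Bushnell. An obstacle avoidance algorithm for a car pulling many trailers with kingpin hitching. Memorandum UCB/ERL M94/10, University of California, Berkeley, 1994.

\bibitem{SusTan91} H.~J. Sussmann and G.~Tang. Shortest paths for the Reeds-Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control. Report SYCON-91-10, Rutgers University, 1991.

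\bibitem{TilMurSas95} D.~Tilbury, R.~M. Murray, and S.~S. Sastry. Trajectory generation for the N-trailer problem using Goursat normal form. \emph{IEEE Trans. Automat. Control}, 40:802--819, 1995.

\bibitem{Zua93} E.~Zuazua. Exact controllability for semilinear wave equations in one space dimension. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 10:109--129, 1993.

\end{thebibliography}

\end{document}
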